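# The ideal observer reverses one third of all transitive inferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In transitive inference (TI), a learner is told that each item in a list beats the next and is then asked about non-adjacent items. Lippl et al. showed that the minimal norm readout from an exchangeable representation answers every such question correctly whenever the conjunctivity factor α lies strictly between 0 and 1. Here we ask what most readouts that fit the same feedback would answer. Their majority vote is the Bayes-optimal decision under an isotropic prior on the weights. We prove that, for every α ∈ (0,1), its accuracy on a list of n items is 2/3 + O(1/n). Up to O(n) pairs, it errs exactly when two items are closer to each other than either is to an end of the list. The average of the same readouts makes no errors. The limit 2/3 also holds for ReLU networks of large fixed width whose hidden weights are sampled. Finally, replacing Gaussian by logistic conjunctive weights leaves the kernel unchanged but restores perfect accuracy. Thus, representational similarity alone does not determine whether a learner's inductive bias is transitive.

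## 1 Introduction

A subject who has learned A > B, B > C, C > D and D > E usually concludes that B > D [1]. Lippl et al. [2] explained how this can happen without any knowledge of transitivity. They considered **exchangeable representations**, in which the similarity of two trials depends only on their overlap, and summarized each by a **conjunctivity factor** α. Although such a representation can encode intransitive relations, its minimal norm readout ranks all items correctly. This analysis has since been extended to other compositional tasks [3] and to hierarchies with exceptions [4]. With an exception, kernel models can make systematic errors. On standard TI they make none.

The minimal norm readout is only one of the readouts that fit the training data. Subjects are told which item is correct, but not by how much, so the compatible readouts form a cone. An **ideal observer** with an isotropic prior answers a new question by a majority vote over this cone [5]. The vote is commonly approximated by the cone's center of mass, the **Bayes point** [6, 7], and minimal norm interpolation has been interpreted as such an approximation [8]. A related literature compares trained models with randomly sampled solutions [9–11]. To our knowledge, the vote has not been determined for TI.

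Here we determine it for long lists and find that it reverses one third of the test pairs, for every α ∈ (0,1). The training data contain no exception and no label noise. The minimal norm readout and the Bayes point are both correct on every pair that the majority gets wrong.

## 2 Model setup

Items are numbered 1, …, n. A trial (i,j) is represented by a vector g(i,j), and the model output is f(i,j) = ⟨w, g(i,j)⟩. As in [2], the dot product of two trials is κ_s, κ_o or κ_d according to whether they agree in two, one or none of their positions, and

$$\alpha:=1-2\frac{\kappa_o-\kappa_d}{\kappa_s-\kappa_d}.$$

We assume 0 < α < 1. So that choices do not depend on presentation order, decisions use the averaged output of [2, Eq. (S2)],

$$\bar f(i,j):=\tfrac12\big(f(i,j)-f(j,i)\big).$$

Remark S1.7 treats a model without this averaging.

We draw w from a standard Gaussian and call it *consistent* if $\bar f(k,k+1)>0$ for all k. For a test pair, i.e. j ≥ i + 2, we define

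$$p_{ij}:=\mathbb P\big(\bar f(i,j)>0\mid w\text{ consistent}\big),\qquad \Delta_{ij}:=2p_{ij}-1.$$

The vote is correct if Δ_ij > 0 and reversed if Δ_ij < 0. Its *accuracy* is the fraction of test pairs on which it is correct.

A pair has symbolic distance d = j − i, with a = i − 1 items before it and b = n − j items after it. We call m = min(a,b) its *terminal distance*.

## 3 Results

### 3.1 The average consistent readout generalizes transitively

Up to a positive factor, a random readout has the law

$$\bar f(i,j)=x_i-x_j+\varepsilon_{ij},\qquad x_i\sim\mathcal N(0,\tau^2),\quad \varepsilon_{ij}=-\varepsilon_{ji}\sim\mathcal N(0,1),\quad \tau^2=\frac{1-\alpha}{2\alpha},\tag{1}$$

with independent ranks x_i and conjunctive weights ε_ij, i < j (Lemma S1.1). This is Thurstone's model of paired comparisons [12] with a Gaussian prior, as used in preference learning [13].

Two facts suggest that the ideal observer should succeed (Lemma S1.2). First, the posterior mean ranks decrease strictly along the list, so the average consistent readout is correct on all test pairs. Second, the vote passes the classical test, B versus D in a list of five, for every α.

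### 3.2 The majority of consistent readouts reverses one third of the test pairs

Our main result (Theorem S1.6) is that for every α there are constants B, C > 0 and 0 < μ̃ < μ < 1 such that, uniformly over all lists and test pairs,

$$\Delta_{ij}=B\,(\mu^{a}+\mu^{b})-C\,\mu^{d}+O\big(\tilde\mu^{\min(a,b,d)}\big).\tag{2}$$

The first term is a terminal item effect and favors the correct answer. The second comes from the premises that connect the two items, and it favors the *wrong* answer.

Both terms decay at the same rate, so the shortest of the three segments a, d, b decides the vote. The middle segment is the shortest for a third of all pairs. Hence

$$\text{accuracy}=\tfrac23+O(1/n)\qquad\text{for every }\alpha\in(0,1).\tag{3}$$

For an intuition, note that the prior prevents ranks from falling indefinitely. In the interior of a long list, they must rise as much as they fall. A small rise is easily masked by a conjunctive weight, whereas a large rise is very unlikely. Falls of any size fit the feedback. The ranks therefore form a sawtooth with many small rises and a few large falls, and of two nearby items the later one is more often higher.

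The proof uses a transfer operator, as in work on persistence probabilities [14, 15], together with total positivity [16]. Its central step is to show that the slowest mode of the rank sequence is a concave function, which fixes the sign of C for all α.

### 3.3 Errors can begin at eleven items and persist for nearly additive representations

For nearly conjunctive representations, we can list the errors exactly. With δ² = (1−α)/(πα) and n fixed,

$$\Delta_{ij}=\delta^{2a+2}+\delta^{2b+2}-\frac{\pi(4-\pi)}{4}\,\delta^{2d+4}+O\big(\delta^{2m+3}+\delta^{2d+5}\big)\tag{4}$$

as α → 1 (Lemma S1.8). Because 0 < π(4−π)/4 < 1, for α close to one a pair is reversed if and only if m ≥ d + 2. In this regime, the vote is perfect on up to ten items. On eleven items it makes exactly one error, preferring G to E.

At α = 0, every consistent readout is transitive and p_ij = 1. The limit α → 0 is nevertheless singular. If we first let a, b → ∞ and then α → 0, then for every d ≥ 2

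$$p_{ij}\to\mathbb P\big(\Gamma_d+\sqrt{d+1}\,N>d\big)<\tfrac12,\tag{5}$$

where Γ_d is a sum of d independent unit exponentials and N is an independent standard normal (Lemma S1.9). For d = 2 the limit is about 0.479.

### 3.4 Finite networks with sampled hidden weights make the same errors

So far the representation was fixed. Consider instead a ReLU network with H hidden units, one-hot items and fixed output weights of equal magnitude. We sample its Gaussian hidden weights conditional on consistency, so that the representation adapts to the task.

There is a width H₀, independent of n, such that the accuracy of the vote is 2/3 + O(1/n) for every fixed H ≥ H₀ (Theorem S1.10). In particular, this covers lists that are much longer than the network is wide.

### 3.5 Logistic conjunctive weights restore transitive generalization

Suppose that the ε_ij in Eq. (1) are logistic with unit variance. This is the Bradley–Terry model [17]. All covariances, and therefore α, are unchanged. Yet the vote is now correct on every test pair of every list (Lemma S1.11). The reason is that the logistic likelihood makes the interior of the rank sequence reversible, which excludes a sawtooth.

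## 4 Discussion

An exchangeable representation yields perfect TI when its readout is chosen by norm minimization or by averaging. When the consistent readouts vote, accuracy on long lists tends to two thirds. The success found in [2] therefore depends on how a solution is selected, in addition to the geometry of the representation. TI is also a natural task on which the Bayes point and the Bayes vote disagree on a constant fraction of inputs.

The result has a direct reading for rating systems. Suppose skills are Gaussian, games follow Thurstone's model, and each player in a long line has beaten the next. Then for a third of the unplayed games, the rational bet is on the later player.

Our conclusions concern the direction of the vote. For most pairs in a long list, p_ij is exponentially close to one half, just as the margins in [2] are exponentially close to zero. A single sampled readout is near chance on those pairs. Further, for intermediate α, Eq. (2) leaves O(n) pairs undecided, including those with bounded d. Eqs. (4) and (5) suggest that pairs deep in the interior are reversed for all d ≥ 2 and all α, but for general α we have proved this only for sufficiently large d. Finally, we have not made H₀ or the constants in Eq. (2) explicit.

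## S1 Mathematical companion

We write φ and Φ for the standard normal density and distribution function, A = 2Φ − 1, and γ for the density of 𝒩(0,τ²). The standard facts (F1)–(F5) are stated in Appendix S2.1.

### S1.1 Reduction to a chain of ranks

**Lemma S1.1.** *Up to a positive factor, $(\bar f(i,j))_{i\ne j}$ has the law in Eq. (1).*

*Proof.* Both arrays are centered, Gaussian and antisymmetric, and entries on disjoint pairs are uncorrelated. Exchangeability gives $\operatorname{Var}\bar f(i,j)=(\kappa_s-\kappa_d)/2$ and $\operatorname{Cov}(\bar f(i,j),\bar f(i,k))=(\kappa_o-\kappa_d)/2$. The correlation is thus (1−α)/2, which equals τ²/(2τ²+1). □

Set W(x,y) = Φ(x−y). Given consistency, the ranks have density proportional to $\prod_k\gamma(x_k)\prod_kW(x_k,x_{k+1})$, and the conjunctive weight of a test pair keeps its prior law. On L²(γ), define

$$(Tg)(x):=\int W(x,y)g(y)\gamma(y)\,dy,\qquad V_b:=T^b1,\qquad U_a:=(T^*)^a1.$$

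Writing $T^d(x,y)$ for the kernel of $T^d$, we obtain

$$\Delta_{ij}=\frac{\iint U_a(x)\,T^d(x,y)\,V_b(y)\,\big(2W(x,y)-1\big)\,d\gamma(x)\,d\gamma(y)}{\langle1,T^{n-1}1\rangle}.\tag{S1}$$

### S1.2 The average readout and the five-item test

**Lemma S1.2.** *(i) Given consistency, x_i is strictly stochastically larger than x_{i+1}. Hence the average consistent readout is correct on all test pairs. (ii) For n = 5, Δ₂₄ > 0.*

*Proof.* (i) The ratio of the densities of x_i and x_{i+1} is $(U_{i-1}/U_i)(V_{n-i}/V_{n-i-1})$. Both U₀/U₁ and V₁/V₀ are strictly increasing, so both factors are strictly increasing by (F1). On a test pair, the average readout has output proportional to $\mathbb E[x_i-x_j\mid\text{consistency}]>0$.

(ii) All expectations here are under the prior. Let s(x) = 𝔼A(x−Y), s_k = s(x_k) and A₂₄ = A(x₂−x₄). Integrating out x₁, x₃ and x₅ shows that Δ₂₄ has the sign of

$$\mathbb E\big[(1-s_2)(1+s_4)\,(1+s_2-s_4+Q)\,A_{24}\big],\qquad Q:=\mathbb E_{x_3}\big[A(x_2-x_3)A(x_3-x_4)\big].$$

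Since Q is symmetric in (x₂,x₄), we have 𝔼[QA₂₄] = 𝔼[s₂s₄QA₂₄] = 0. Exchanging x₃ with x₄, respectively x₂, gives 𝔼[s₂QA₂₄] = 𝔼[s₄QA₂₄] = 0. Thus Q drops out.

The antisymmetric part of the remaining polynomial is −s₂s₄(s₂−s₄), which leaves −2𝔼[s₂²s₄A₂₄]. The function s is increasing with mean zero, so 𝔼[s₄A₂₄ | x₂] < 0 by (F2). □

### S1.3 Two eigenvalues determine the vote

The next lemma allows any probability space in place of γ, and any kernel W with values in [0,1] and W(x,y) + W(y,x) = 1. We define

$$[g,\tilde g]:=\iint g(x)\,\big(2W(x,y)-1\big)\,\tilde g(y)\,d\gamma(x)\,d\gamma(y).$$

**Lemma S1.3.** *Suppose that T has algebraically simple eigenvalues ρ > ρμ > 0 and that the rest of its spectrum has modulus below ρμ. Let v, v₁ be corresponding real eigenfunctions of T, and u, u₁ those of T\*, with ⟨u,v⟩ = ⟨u₁,v₁⟩ = 1. Suppose that ⟨u,1⟩⟨v,1⟩ ≠ 0. Then for some μ̃ < μ, the expression (S1) satisfies*

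$$\Delta_{ij}=B\mu^a+B'\mu^b-C\mu^d+O\big(\tilde\mu^{\min(a,b,d)}\big),$$

$$B=\frac{\langle v_1,1\rangle}{\langle v,1\rangle}[u_1v,uv],\qquad B'=\frac{\langle u_1,1\rangle}{\langle u,1\rangle}[uv,uv_1],\qquad C=-[uv_1,u_1v].$$

*If B, B′, C > 0, there is a K such that the vote is reversed whenever K ≤ d ≤ m − K and correct whenever K ≤ m ≤ d − K. Its accuracy is then 2/3 + O(1/n).*

*Proof.* Since W is bounded, so are the eigenfunctions and the kernel of R = T − ρ v⊗u − ρμ v₁⊗u₁. Choose μ′ < μ such that ρμ′ exceeds the spectral radius of R. For k ≥ 2 we have $R^k(x,y)=\langle R(x,\cdot),R^{k-2}R(\cdot,y)\rangle$. Hence, uniformly in x and y,

$$\rho^{-k}T^k(x,y)=v(x)u(y)+\mu^kv_1(x)u_1(y)+O(\mu'^k).\tag{S2}$$

We insert this into the three factors of the numerator of (S1). The denominator is $\rho^{n-1}\langle u,1\rangle\langle v,1\rangle(1+O(\mu^n))$. The leading term [uv,uv] vanishes by antisymmetry. The three first-order terms are those stated. All other terms are covered by μ̃ = max(μ′, μ²).

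If K ≤ d ≤ m − K, then

$$\mu^{-d}\Delta_{ij}\le-C+(B+B')\mu^K+O\big((\tilde\mu/\mu)^K\big).$$

If K ≤ m ≤ d − K, then

$$\mu^{-m}\Delta_{ij}\ge\min(B,B')-C\mu^K-O\big((\tilde\mu/\mu)^K\big).$$

This gives both signs for large K.

There are n²/2 + O(n) triples with a + d + b = n − 1. Only O(n) of them have an entry below K, or two entries within K of each other. Among the rest, d is the smallest in exactly one third, by symmetry. □

We return to W(x,y) = Φ(x−y).

**Lemma S1.4.** *The operator T satisfies the spectral assumptions of Lemma S1.3. We can choose v positive and strictly increasing, u(x) = v(−x), and ψ := v₁/v strictly increasing. Then ψ\* := u₁/u satisfies ψ\*(x) = −cψ(−x) for some c > 0.*

*Proof.* We follow the classical argument of Gantmacher and Kreĭn. By (F3), T has a simple dominant eigenvalue ρ with eigenfunction v > 0. The equation ρv = Tv shows that v is strictly increasing.

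The exterior square of T acts on functions on {x < x′}, with kernel W(x,y)W(x′,y′) − W(x,y′)W(x′,y). This kernel is positive because log Φ is strictly concave. By (F3) and (F4), the second eigenvalue of T is positive, simple and larger in modulus than all later ones. Moreover, v(x)v₁(x′) − v₁(x)v(x′) has a strict constant sign on {x < x′}, which we take to be positive. Thus ψ is strictly increasing.

The same argument shows that ψ\* is strictly monotone. It is increasing because the inner product of the two exterior eigenfunctions is ⟨u,v⟩⟨u₁,v₁⟩ > 0. Finally, W(−y,−x) = W(x,y) and γ is even, so reflection maps eigenfunctions of T to those of T\*. □

### S1.4 The connecting premises favor the wrong answer

**Lemma S1.5.** *For every τ > 0, the function ψ is concave.*

*Proof.* See Appendix S2.2. □

**Theorem S1.6.** *For every α ∈ (0,1), we have B = B′ > 0 and C > 0. Hence Eqs. (2) and (3) hold, and the errors are located as in Lemma S1.3.*

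*Proof.* Let X and Y be independent with the even density q := γuv. Biorthogonality gives 𝔼ψ(X) = 𝔼ψ\*(X) = 0. By (F2),

$$\langle v_1,1\rangle=\mathbb E\big[\psi(X)/u(X)\big]>0,\qquad[u_1v,uv]=\mathbb E\big[\psi^*(X)A(X-Y)\big]>0.$$

Thus B > 0, and reflection gives B′ = B.

Now split ψ = ψ_o + ψ_e into odd and even parts. Substituting −Y for Y gives

$$C=-\mathbb E\big[\psi(X)\psi^*(Y)A(X-Y)\big]=c\,\mathbb E\big[\psi(X)\psi(Y)A(X+Y)\big].$$

The even–even and odd–odd terms vanish under (X,Y) ↦ (−X,−Y). Therefore C = 2c 𝔼[ψ_e(Y)k(Y)], where

$$k(y):=\mathbb E\big[\psi_o(X)A(X+y)\big]=2\int_0^\infty\psi_o(x)\,\big(\Phi(y+x)-\Phi(y-x)\big)\,q(x)\,dx.$$

As ψ_o > 0 on (0,∞), the function k is even and strictly decreasing in |y|.

By Lemma S1.5, ψ_e is concave, and hence nonincreasing in |y|. It has mean zero. If it vanished identically, ψ would be both concave and odd, and hence linear with positive slope. This is impossible, because v₁/v is bounded on [0,∞). Applying (F2) to |Y| gives C > 0. □

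**Remark S1.7.** Suppose that κ_d = 0 and that we do not average over presentation order, but require f(k,k+1) > 0 > f(k+1,k). Comparing covariances gives f(i,j) ∝ x_i − x′_j + ε_ij, with all variables independent and the same τ. The posterior splits into two independent copies of our chain, (x₁, x′₂, x₃, …) and (x′₁, x₂, x′₃, …). Pairs with odd d lie within one copy and obey Eq. (2). Pairs with even d straddle the copies and are correct by Lemma S1.2(i). The accuracy is then 5/6 + O(1/n).

### S1.5 Extreme conjunctivity factors

**Lemma S1.8.** *For every fixed list and test pair, Eq. (4) holds as α → 1.*

*Proof.* See Appendix S2.3. □

**Lemma S1.9.** *For every d ≥ 2, the limit and the strict inequality in Eq. (5) hold.*

*Proof.* See Appendix S2.4. □

### S1.6 Networks of finite width

Consider

$$f(i,j)=H^{-1/2}\sum_{l=1}^H\sigma_l\max(0,\,w_{li}+w'_{lj}),$$

with fixed signs σ_l = ±1 and independent standard normal hidden weights. Ties $\bar f(i,j)=0$ are broken by independent fair coins.

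**Theorem S1.10.** *There is an H₀ such that, for every fixed H ≥ H₀ and every choice of signs, all conclusions of Lemma S1.3 hold for the vote over consistent hidden weights. In particular, its accuracy is 2/3 + O(1/n).*

*Proof.* The weights ω_i = (w_{li}, w′_{li})_l belonging to different items are i.i.d. Hence (S1) holds with the kernel W_H(ω_i,ω_j) that equals 1, ½ or 0 according to the sign of $\bar f(i,j)$. We compare it with the Gaussian kernel along an arbitrary sequence of networks with H → ∞.

Decompose the antisymmetrized response of unit l as ξ_{li} − ξ_{lj} + e_{lij}, where ξ_{li} is its conditional mean given (w_{li}, w′_{li}). The variables ξ_{li} and e_{lij}, i < j, are centered and mutually uncorrelated. Summing over units and rescaling gives

$$\bar f(i,j)\propto x_H(\omega_i)-x_H(\omega_j)+\varepsilon_H(\omega_i,\omega_j),$$

with the variances of Eq. (1) for the ReLU value α ≈ 0.15 [2, Eq. (S24)]. By the central limit theorem, these variables converge jointly, on any fixed set of items, to the independent Gaussians of Eq. (1).

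The law of x_H is continuous. Its quantile transform x̃_H therefore has law exactly 𝒩(0,τ²), and x̃_H − x_H → 0 in probability. Set

$$D(\omega,\omega'):=W_H(\omega,\omega')-\Phi\big(\tilde x_H(\omega)-\tilde x_H(\omega')\big).$$

The four-cycle bound familiar from quasirandom graphs [18] gives

$$\|D\|_{\rm op}^4\le\operatorname{tr}(DD^*DD^*)=\mathbb E\big[D(\omega_1,\omega_2)D(\omega_3,\omega_2)D(\omega_3,\omega_4)D(\omega_1,\omega_4)\big].$$

The integrand is a bounded, almost everywhere continuous function of the converging variables. In the limit, its four factors are independent and centered given the ranks. Thus ‖D‖_op → 0.

The operator with kernel Φ(x̃_H(ω) − x̃_H(ω′)) is unitarily equivalent to T ⊕ 0. Its resolvent is therefore bounded, uniformly in H, away from the spectrum of T. By the Neumann series and the contour formula for spectral projections, the operator with kernel W_H eventually has one simple eigenvalue near ρ and one near ρμ, and the rest of its spectrum lies in a strictly smaller disk. These two eigenvalues are real, because the kernel is real.

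The normalized eigenfunctions differ from u, v, u₁, v₁ (composed with x̃_H) by o(1) in L². They are uniformly bounded by the eigenvalue equation, so their products converge in L² as well. Consequently B, B′ and C converge to the positive values of Theorem S1.6, and Lemma S1.3 applies. □

### S1.7 Logistic conjunctive weights

**Lemma S1.11.** *If the ε_ij in Eq. (1) are logistic, then Δ_ij > 0 for all τ > 0, all n and all test pairs.*

*Proof.* After rescaling the ranks, W(x,y) = e₊(x)S(x,y)e₋(y), where $e_\pm(x)=e^{\pm x/2}$ and S(x,y) = 1/(2cosh((x−y)/2)). The interior exponentials cancel along the list. Relative to the prior, (x_i,x_j) thus has density proportional to

$$(S^ae_+)(x)\,S^d(x,y)\,(S^be_-)(y).$$

We claim that $S^ae_+/S^be_-$ is strictly increasing. This is clear for a = b = 0. For positive g, the function Sg/e₋ is strictly increasing and Sg/e₊ is strictly decreasing, which covers min(a,b) = 0. The general case follows by applying (F1) min(a,b) times.

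Since $S^d$ is symmetric, the density at (x,y) exceeds that at (y,x) whenever x > y. Integrating against 2W − 1 = tanh((x−y)/2) gives Δ_ij > 0. □

## S2 Detailed mathematical analysis

### S2.1 Prerequisites

**(F1) Monotone ratios** [16]. Let L have kernel F(x−y), with log F strictly concave. Then its 2×2 minors at increasing arguments are positive. If g̃ > 0 and g/g̃ is nondecreasing (strictly increasing), so is Lg/Lg̃.

**(F2) Chebyshev's inequality.** If g is nondecreasing, 𝔼g(X) = 0, g(X) is not almost surely zero, and g̃ is strictly increasing, then 𝔼[g(X)g̃(X)] > 0 whenever it exists.

**(F3) Jentzsch's theorem** [19]. A compact integral operator on L² with an almost everywhere positive kernel has positive spectral radius. This radius is an algebraically simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus.

**(F4) Exterior squares** [20]. If a compact operator has nonzero eigenvalues λ_k, the nonzero eigenvalues of its exterior square are λ_kλ_l, k < l. Both lists count algebraic multiplicity.

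**(F5) Log-concavity.** Products, marginals and convolutions of log-concave functions are log-concave. A centered log-concave density on ℝ gives mass at least 1/e to each side of zero [21]. If log-concave densities converge in law to a density, their means converge [22].

We also need a special case of the variation diminishing property [16]. Say that a continuous function has a *dip* if it takes the strict signs +, −, + at three increasing points. For continuous and strictly increasing ζ, a continuous function g is a concave function of ζ if and only if g − c₀ − c₁ζ has no dip for any c₀, c₁ ∈ ℝ.

**Lemma S2.1.** *If g is continuous, integrable and has no dip, then neither φ∗g nor Φ∗g has a dip.*

*Proof.* We may assume that g is positive somewhere. Then g ≥ 0 on the convex hull I of {g > 0}, and g ≤ 0 outside I. The function φ∗g has the sign of

$$G(x)=\int e^{xy-y^2/2}g(y)\,dy.$$

Given x₁ < x₂ < x₃, put $t=e^{(x_3-x_1)y}$ and β = (x₂−x₁)/(x₃−x₁). Let c₁ + c₃t be the chord of the concave function $t^\beta$ over the image of I, taken horizontal if that image is unbounded. Then c₁, c₃ ≥ 0, and $t^\beta-c_1-c_3t$ is nonnegative on I and nonpositive outside. Multiplying by $e^{x_1y-y^2/2}g(y)$ and integrating gives G(x₂) ≥ c₁G(x₁) + c₃G(x₃), which excludes a dip.

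Finally, Φ∗g is the primitive of φ∗g that vanishes at −∞. By the mean value theorem, a dip of this primitive would force a dip of its derivative. □

### S2.2 Concavity of the slowest mode

We call g′/g the *score* of a positive function g. The first step extends Sampford's result that φ/Φ is convex [23]. A related convexity condition underlies the GHS inequality [24].

**Lemma S2.2.** *The score of v is strictly decreasing and convex.*

*Proof.* Let V be positive and bounded, with bounded derivatives of all orders and a nonincreasing convex score. We show that TV has a strictly decreasing convex score. Write ν = γV and G = φ∗ν, so that $TV(x)=\int_{-\infty}^xG$. The score s_ν of ν is decreasing and convex.

*Convolution.* By (F5), the score s of G is nonincreasing. The identity xG = φ∗(yν − ν′) gives

$$-G'-(c_0+c_1x)G=\varphi*\Big(\nu\cdot\big[(1-c_1)(-s_\nu)-c_0-c_1y\big]\Big).$$

The bracket is concave if c₁ ≤ 1 and decreasing if c₁ > 1. In both cases it has no dip. By Lemma S2.1, −s − c₀ − c₁x has no dip. Hence s is convex.

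*Integration.* Let h = G/TV be the score of TV, and let r = h − s. The value h(x) is the G-weighted average of s over (−∞,x), so r ≥ 0. Equality would make G exponential on a half-line, whereas G is bounded by a multiple of the Gaussian φ∗γ. Thus r > 0. Direct differentiation gives

$$h'=-hr<0,\qquad h''=h\,(r^2-r').$$

At any zero of h″ we have r′ = r² and r″ = −s″, and therefore

$$h'''=h\,(2r^3+s'')>0.$$

If h″(x₀) < 0, it follows that h″ < 0 on all of (−∞,x₀]. On that half-line, r′ > r² > 0 and r″ = h″ − s″ < 0. A strictly increasing concave function tends to −∞ on the left, which contradicts r > 0. Hence h is convex.

By induction, every V_b has a nonincreasing convex score. By (S2), $\rho^{-b}V_b$ converges uniformly to a positive multiple of v. The derivatives converge too, since $V_{b+1}'=\varphi*(\gamma V_b)$. So v has a nonincreasing convex score, and strictness follows from v = Tv/ρ. □

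We recall Lemma S1.5: *for every τ > 0, the function ψ is concave.*

*Proof.* Define

$$Pg:=\frac{T(vg)}{\rho v},\qquad\eta:=-\frac{v'}{v},\qquad\zeta:=-\frac{(\gamma v)'}{\gamma v}=\frac{x}{\tau^2}+\eta.$$

Then P1 = 1. Since convolution commutes with differentiation,

$$P\zeta=-\frac{\Phi*(\gamma v)'}{\rho v}=-\frac{(\rho v)'}{\rho v}=\eta.\tag{S3}$$

By Lemma S2.2, η is strictly increasing and concave. It is also a concave function of ζ, because η′/ζ′ = η′/(τ⁻² + η′) is nonincreasing.

We claim that every $g_k:=P^k\eta$ is a nondecreasing concave function of η. This is clear for k = 0. If it holds for k, then g_k is a concave function of ζ, so g_k − c₀ − c₁ζ has no dip. By (S3) and Lemma S2.1,

$$g_{k+1}-c_0-c_1\eta=\frac{\Phi*\big(\gamma v\,(g_k-c_0-c_1\zeta)\big)}{\rho v}$$

has no dip either. The lemma applies because $vg_k=-\rho^{-k}T^kv'$ is bounded and vζ grows at most linearly. Thus g_{k+1} is a concave function of η, and it is nondecreasing by (F1). This proves the claim. In particular, every g_k is concave in x.

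By (S2), at each x,

$$\mu^{-k}\big(g_k(x)+\langle u,v'\rangle\big)\longrightarrow-\langle u_1,v'\rangle\,\psi(x).$$

The coefficient −⟨u₁,v′⟩ = 𝔼[ψ\*(X)η(X)] is positive by (F2). Hence ψ is a pointwise limit of concave functions. □

### S2.3 Nearly conjunctive representations

We recall Lemma S1.8: *for a fixed list and test pair, Eq. (4) holds as α → 1.*

*Proof.* Rescale the ranks to be standard normal, and note that δ = τ√(2/π). With z = x − y, the kernel M := 2W satisfies

$$M=1+\delta z-\tfrac{\pi}{12}\delta^3z^3+O(\delta^5),\qquad\log M=\delta z-\tfrac12\delta^2z^2+\tfrac{4-\pi}{12}\delta^3z^3+O(\delta^4).\tag{S4}$$

All δ-derivatives of M are polynomially bounded. Hence Δ_ij is smooth at δ = 0, and we may compute its Taylor series using formal series with polynomial coefficients. The symbol O(·) is meant in this sense, and 𝔼 is the prior expectation.

Let q_k = 1 + O(δ) be the posterior density of x_k relative to the prior. Write the joint density of (x_i,x_j) as q_i(x)q_j(y)(1 + c_ij(x,y)). Then c_ij is centered in each variable under these marginals, and

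$$\Delta_{ij}=\mathbb E\big[q_i(x)q_j(y)(M-1)\big]+\mathbb E\big[q_i(x)q_j(y)\,c_{ij}\,(M-1)\big].\tag{S5}$$

*The marginals.* Let $\hat V_b=V_b/\mathbb EV_b$ and $D_b=\hat V_{b+1}-\hat V_b$. Viewing M as an operator,

$$D_{b+1}=\frac{MD_b-\hat V_{b+1}\,\mathbb E[MD_b]}{\mathbb E[M\hat V_{b+1}]}.$$

We claim that $D_b=\delta^{2b+1}x+O(\delta^{2b+2})$. This holds for b = 0. If it holds for b, then 𝔼D_b = 0 and (S4) give $MD_b=-\delta\,\mathbb E[yD_b(y)]+O(\delta^{2b+4})$. Since $\hat V_{b+1}=1+\delta x+O(\delta^2)$, the claim follows for b + 1.

By reflection, the normalized U_a have the opposite leading increments. Since $q_i\propto U_aV_{b+d}$ and $q_j\propto U_{a+d}V_b$,

$$q_i-q_j=(\delta^{2a+1}+\delta^{2b+1})\,x+O(\delta^{2m+2}).\tag{S6}$$

By antisymmetry, we can replace q_i by q_i − q_j in the first term of (S5). That term is therefore $\delta^{2a+2}+\delta^{2b+2}+O(\delta^{2m+3})$.

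*The dependence.* Let x̃ and ỹ denote the variables centered under their marginals, and set J(x,y) = x(y²−1) − (x²−1)y. Then

$$c_{k,k+1}=\delta^2\tilde x\tilde y+\tfrac{4-\pi}{4}\delta^3J+O(\delta^4).$$

To see this, add one to both sides. By (S4), the two expressions agree modulo δ⁴ up to a factor F(x)G(y), and both have conditional means one modulo δ⁴. A lowest nonzero coefficient of FG − 1 would be additive and centered in each variable, which is impossible.

By the Markov property, c_ij is the composition of the d kernels c_{k,k+1} under the intermediate marginals. As x and x² − 1 are orthogonal under the prior, a factor x² − 1 survives to leading order only at the two outer positions. Hence

$$c_{ij}=\lambda\,\tilde x\tilde y+\tfrac{4-\pi}{4}\delta^{2d+1}J+O(\delta^{2d+2}),$$

with a scalar $\lambda=O(\delta^{2d})$.

By antisymmetry and (S6), the term λx̃ỹ contributes $O(\delta^{2d+2m+2})$ to (S5). The rest of c_ij is centered in each variable, so it annihilates the additive term δz in M − 1. Using 𝔼[z³J] = 12, its contribution is

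$$-\tfrac{\pi}{12}\cdot\tfrac{4-\pi}{4}\cdot12\;\delta^{2d+4}+O(\delta^{2d+5}).$$

Adding the terms proves Eq. (4). □

### S2.4 Nearly additive representations

We recall Lemma S1.9: *for every d ≥ 2, the limit and the strict inequality in Eq. (5) hold.*

*Proof.* By (S2), as a, b → ∞ we have Δ_ij → 𝔼A(X₀ − X_d). Here (X_k) is the stationary Markov chain with density q = γuv and transition operator P. Its increment Z = X₀ − X₁ is centered, and it is log-concave by Lemma S2.2 and (F5). We now let τ → ∞.

*Curvature.* Let c > 0 solve c = τ⁻² + c/(1+c), so that c → 0. We claim that (log V_b)″ ≥ −c/(1+c) for all b. This holds for b = 0. If it holds for b, then $e^{cy^2/2}\gamma V_b$ is log-convex. So is $e^{z^2/2}\Phi(z)=\int_0^\infty e^{zt}\varphi(t)\,dt$. Substituting y = x/(1+c) + t in the integral for V_{b+1} expresses $e^{cx^2/(2+2c)}V_{b+1}(x)$ as an integral of log-convex functions of x, which proves the claim.

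Passing to the limit, and writing s for the score of γv, we obtain −c ≤ s′ ≤ 0 and −(log q)″ ≤ 2c.

*The increments.* Both s and (log u)′ are decreasing, so they are positively correlated. Hence

$$\operatorname{Var}s(X_0)\le\operatorname{Var}\big((\log q)'(X_0)\big)=-\mathbb E(\log q)''(X_0)\le2c\to0.$$

Given X₀ = x, the density of Z is proportional to $\Phi(z)e^{-s(x)z}r_x(z)$, where $e^{-cz^2/2}\le r_x(z)\le1$. If s(x) is replaced by a number tending to θ ∈ (0,∞), this density converges in total variation, uniformly in x, to the one proportional to $\Phi(z)e^{-\theta z}$. Its Laplace transform identifies it as the law of

$$Z_\theta=N+\Gamma_1/\theta-\theta.$$

Raising s(x) makes Z stochastically smaller. Moreover, ℙ(Z_θ > 0) tends to 0 as θ → ∞ and to 1 as θ → 0. Since (F5) gives 1/e ≤ ℙ(Z > 0) ≤ 1 − 1/e, the mean 𝔼s(X₀) eventually stays in a compact subset of (0,∞).

At any limit point θ, (F5) gives 0 = 𝔼Z_θ = 1/θ − θ. Thus s(X₀) → 1 in probability. By stationarity and the Markov property, d successive increments converge to independent copies of N + Γ₁ − 1. Adding the conjunctive weight of the test pair gives the limit in Eq. (5).

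*The sign.* Let g be the density of Γ_d − d. On (0,d),

$$\log\frac{g(t)}{g(-t)}=(d-1)\log\frac{d+t}{d-t}-2t.$$

This function is convex, vanishes at zero with negative slope, and diverges at d. Hence g(t) − g(−t) changes sign exactly once on (0,∞), from negative to positive. Also $\int_0^\infty t\,(g(t)-g(-t))\,dt=0$, since g is centered. Because $A(t/\sqrt{d+1})/t$ is strictly decreasing,

$$2\,\mathbb P\big(\Gamma_d+\sqrt{d+1}\,N>d\big)-1=\int_0^\infty A\Big(\frac{t}{\sqrt{d+1}}\Big)\big(g(t)-g(-t)\big)\,dt<0.\qquad\square$$
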